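# Certifying Setwise Minimax Regret with Few Utility Functions: A Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation set is judged by its worst-case regret over a continuum of utility functions, but the algorithms that optimize it examine only finitely many. We ask how many are needed. For linear utilities over $d$ attributes, any compact convex set of feasible weights and any $C>2$, we prove that $O_{d,C}(k\log 2k)$ utility functions determine the setwise max regret of *every* set of $k$ products to within a factor $C$. This holds however large the catalogue and however small the regret. For $1<C<2$, no bound in terms of $k,d,C$ exists once $k,d\ge3$. For fixed $k,d\ge2$ and weight polytopes with a bounded number of facets, the worst-case number is then $\Theta(\log^{\min(k,d)-2}(1/\varepsilon))$, where $\varepsilon$ is the optimal regret.

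The same threshold governs computation. For product databases with fixed $d$ and polyhedral weight sets, any fixed factor above 2 is achievable with $k$ products in time $2^{O(k\log 2k)}I^{O(1)}$, where $I$ is the input length. Under the Exponential Time Hypothesis, no fixed factor below 2 is achievable in time $f(k)I^{o(k)}$, even with five attributes.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** recommender systems, minimax regret, constraint generation, coresets

## 1. INTRODUCTION

A recommender that is unsure of a user's preferences can hedge by displaying several products. Viappiani and Boutilier [18, 19] measure such a display by its *setwise max regret*: the largest loss, over all feasible utility functions, of a user who picks her favourite displayed product. They show that a set minimizing this quantity is also a myopically optimal query.

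To optimize over a configuration space, they use constraint generation. A master problem finds the best set against a finite list of adversarial utility functions, and the list grows until its value is confirmed. The method rests on the expectation that a short list will do. For a single recommendation, convexity lets the adversary keep to the vertices of the weight polytope. For sets it does not, because the worst user may lie in the interior, torn between two displayed products, at a place that depends on the display.

In this paper, we ask how long the list must be. Can a small panel of users stand in for all users, for all displays at once? Is a small panel at least enough to certify that no display is much better than the one we have?

For linear utilities, the answer depends sharply on the accuracy required. For every factor above 2 there is a panel whose size depends only on that factor, the display size $k$ and the number of attributes $d$ (Theorem 1). Below 2, with $k,d\ge3$, panels must grow as the optimal regret shrinks. We find the exact rate for fixed $k,d$ and weight polytopes with a bounded number of facets (Theorems 3 and 4). With $k\ge3$ and $d\ge5$, even certifying the optimal value can take unboundedly many users, whatever rule generates the constraints.

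For a database of $n$ products, exhaustive search considers about $n^k$ sets [18]. In fixed dimension, we show that $k$ can be removed from the exponent of $n$ for every factor above 2 (Theorem 5). Under the Exponential Time Hypothesis (ETH), a linear dependence of the exponent on $k$ is unavoidable for every factor below 2, already when $d=5$ (Theorem 6).

## 2. BACKGROUND

We first fix the model, then review the closest earlier work and state the results we borrow.

### 2.1 The Decision Model

A *catalogue* is a finite set $\mathbf X\subseteq[0,1]^d$, with $d\ge2$. A user with weights $w$ in the simplex $\Delta=\{w\in\mathbb R^d_{\ge0}:\sum_iw_i=1\}$ has utility $u(\mathbf x;w)=w\cdot\mathbf x$. The feasible weights form a nonempty compact convex set $W\subseteq\Delta$. After rescaling, this covers any utility model that is linear in its parameters: a compact convex parameter set of dimension $d-1$ lies in a simplex, and we may use barycentric coordinates.

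A *$k$-slate* is a nonempty set of at most $k$ products. Let $u^*(w)=\max_{\mathbf x\in\mathbf X}u(\mathbf x;w)$. For compact $S\subseteq W$, write

$$R(\mathbf Z,w)=u^*(w)-\max_{\mathbf z\in\mathbf Z}u(\mathbf z;w),\qquad SMR(\mathbf Z,S)=\max_{w\in S}R(\mathbf Z,w).$$

Let $SMMR_k(S)$ be the minimum of $SMR(\mathbf Z,S)$ over $k$-slates. For finite $S$, this is the value of the master problem of [18] with constraints posted for $S$.

A slate $\mathbf Y$ divides $W$ into closed convex *cells*

$$W_{\mathbf y}=\{w\in W:u(\mathbf y;w)\ge u(\mathbf y';w)\text{ for all }\mathbf y'\in\mathbf Y\}.$$

As a query, it has *worst-case regret* $WR(\mathbf Y)$, the largest value of $SMMR_1$ on a nonempty cell. The transformation $T$ of [18] selects a minimax optimal product for each nonempty cell. By Observation 5 and Lemma 1 of that paper,

$$SMR(T(\mathbf Y),W)\le WR(\mathbf Y)\le SMR(\mathbf Y,W).\tag{1}$$

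### 2.2 Regret Minimizing Sets and Coresets

Exact computation of setwise minimax regret for databases is studied in [16]. The analogous problem for relative regret is known as the *regret minimizing set* problem [13], and is NP-hard with three attributes [6]. Agarwal et al. [1] approximate it by enlarging the slate to $O(k\log k)$ products. Their discretization of weight space uses $O(\varepsilon^{-(d-1)})$ utility functions for target regret $\varepsilon$. Our algorithm keeps the slate size at $k$, and its list of utility functions has size independent of $\varepsilon$.

Geometrically, $R(\mathbf Z,w)$ is the vertical distance from $(w,u^*(w))$ to the nearest of $k$ hyperplanes. Our question therefore concerns coresets for covering points by slabs. For general point sets, Har-Peled [10] showed that small coresets need not exist. For points on a grid, Edwards and Varadarajan [9] and Tukan et al. [17] obtain sizes polylogarithmic in the grid size, with an exponent depending on $k$ and $d$. For the point sets that arise from regret, we remove this dependence on precision above factor 2. Below 2 we determine the exponent, for weight polytopes with a bounded number of facets.

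### 2.3 Nets and Coverings

We use four published results.

- **(F1)** Given a probability measure on a finite set system of VC dimension $v$, and $0<\delta\le1/2$, some $O((v/\delta)\log(1/\delta))$ points meet every set of measure at least $\delta$ [11, 4]. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$, and intersections of at most $k$ halfspaces have VC dimension $O(dk\log2k)$ [4].
- **(F2)** For convex bodies $A,H\subseteq\mathbb R^m$, the body $A$ can be covered by $O(m\log2m)\cdot\mathrm{vol}(A-H)/\mathrm{vol}(H)$ translates of $H$ [14, 15].
- **(F3)** For fixed $v$, if an explicitly given set system of VC dimension at most $v$ has a hitting set of size $k$, one of size $O(k\log2k)$ can be found in deterministic polynomial time [5].
- **(F4)** Under ETH, no algorithm decides in time $f(k)(|P|+|D|)^{o(k)}$, for any computable $f$, whether $k$ members of a given family $D$ of axis-parallel rectangles cover a given planar point set $P$ [12, Theorem 1.10].

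## 3. PANELS OF ADVERSARIES

### 3.1 Panels and Certificates

**Definition 1** *Fix $k$ and $C\ge1$. A nonempty finite set $S\subseteq W$ is a* $C$-panel *if*

$$SMR(\mathbf Z,W)\le C\cdot SMR(\mathbf Z,S)\quad\text{for every $k$-slate }\mathbf Z.$$

*It is a* $C$-certificate *if $SMMR_k(W)\le C\cdot SMMR_k(S)$.*

The next observation follows from the definition and (1).

**Observation 1** *Every $C$-panel is a $C$-certificate. A $k$-slate that is optimal on a $C$-panel is within a factor $C$ of optimal on $W$, both as a recommendation set and as a query.*

Section 4 of [18] states that setwise regret is maximized at a vertex of $W$. That paper's own example shows that this can fail:

| | $o^1$ | $o^2$ | $o^3$ | $o^4$ | $o^5$ |
|---|---|---|---|---|---|
| $x_1$ | 0.35 | 0.9 | 0 | 1 | 0.5 |
| $x_2$ | 0.68 | 0.2 | 0.75 | 0 | 0.3 |

The pair $\{o^3,o^4\}$ has zero regret at both vertices of $\Delta$. At $w_1=3/7$ it has regret $0.11$, which is worse than the optimal value $0.07$. The vertices are thus not a $C$-certificate for any $C$. Constraint generation remains correct provided that its subproblem searches all of $W$.

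### 3.2 Factors above Two

Our panel has two parts. The first shows that no $k$-slate beats the best slate of a somewhat larger size $K$. The second samples the cells of that larger slate. Refining an oversized solution is a standard route to coresets [2]. The first part adapts the combination of duality and nets used by Alon and Kleitman [3] and Clarkson [7].

**Lemma 1** *There is an integer $K=O(dk\log2k)$ and a set $S_0\subseteq W$ with $1\le|S_0|\le K$ such that $SMMR_k(S_0)\ge SMMR_K(W)$.*

**Proof** Choose $K$ to bound the sizes of both nets below, and let $r=SMMR_K(W)$. Suppose that $SMMR_k(S)<r$ whenever $1\le|S|\le K$. Let

$$G_w=\{\mathbf x\in\mathbf X:u(\mathbf x;w)>u^*(w)-r\}.$$

Since $\mathbf X$ is finite, some finite $V\subseteq W$ realizes all the sets $G_w$.

Take any probability measure $\mu$ on $V$. For a $k$-slate $\mathbf Z$, let $U_{\mathbf Z}=\{w\in V:G_w\cap\mathbf Z=\emptyset\}$. In the coordinates $(w,u^*(w))$, this set is cut out by at most $k$ halfspaces. By (F1), some nonempty $S$ of size $O(dk\log2k)$ meets every $U_{\mathbf Z}$ of measure at least $1/2$. By supposition, some $k$-slate has $U_{\mathbf Z}\cap S=\emptyset$, and hence $\mu(U_{\mathbf Z})<1/2$. One of its products therefore lies in $G_w$ with $\mu$-probability at least $1/(2k)$.

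As $\mu$ was arbitrary, the minimax theorem gives a distribution $\nu$ on $\mathbf X$ with $\nu(G_w)\ge1/(2k)$ for all $w\in V$. Each $G_w$ is cut out by a halfspace. By (F1), some $\mathbf Y$ of size $O(dk\log2k)$ meets all of them. Then $R(\mathbf Y,w)<r$ throughout $W$. Compactness gives $SMMR_K(W)<r$, a contradiction. ∎

Regret is in general neither convex nor concave in $w$. On a cell of a good slate, however, it is close to a concave function. Fix a slate $\mathbf Y$, let $r=SMR(\mathbf Y,W)$, and define on the cell $W_{\mathbf y}$

$$\varphi(w)=u^*(w)-u(\mathbf y;w),\qquad \ell_{\mathbf z}(w)=u(\mathbf y;w)-u(\mathbf z;w)+r,\qquad g_{\mathbf Z}=\min_{\mathbf z\in\mathbf Z}\ell_{\mathbf z}.$$

On this cell $u(\mathbf z;w)\le u^*(w)\le u(\mathbf y;w)+r$, which gives the following.

**Observation 2** *On $W_{\mathbf y}$ we have $0\le\varphi\le r$, every $\ell_{\mathbf z}$ is affine and nonnegative, and $R(\mathbf Z,\cdot)=g_{\mathbf Z}+\varphi-r$. In particular, $g_{\mathbf Z}$ is concave and nonnegative, and*

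$$R(\mathbf Z,w)\le g_{\mathbf Z}(w)\le R(\mathbf Z,w)+r.\tag{2}$$

**Definition 2** *For $0<t<1$, a* $t$-cover *of a convex set $H$ is a subset of $H$ that meets $tw+(1-t)H$ for every $w\in H$.*

**Lemma 2** *If $S_1\subseteq W$ contains a $t$-cover of every nonempty cell of $\mathbf Y$, then every slate $\mathbf Z$ satisfies*

$$SMR(\mathbf Z,W)\le\big(SMR(\mathbf Z,S_1)+r\big)/t.$$

**Proof** Given $w\in W_{\mathbf y}$, take $s=tw+(1-t)w'$ in the cover, with $w'\in W_{\mathbf y}$. Concavity and nonnegativity give $g_{\mathbf Z}(s)\ge t\,g_{\mathbf Z}(w)$. By (2), $R(\mathbf Z,w)\le g_{\mathbf Z}(s)/t\le(R(\mathbf Z,s)+r)/t$. ∎

**Theorem 1** *For every catalogue, compact convex $W$, integer $k\ge1$ and $C>2$, there is a $C$-panel of size*

$$O\!\left(kd^2\log(2k)\log(2d)\Big(\frac{C}{C-2}\Big)^{d-1}\right),$$

*where the implied constant is absolute.*

**Proof** Take $K$ and $S_0$ from Lemma 1. Let $\mathbf Y$ be an optimal $K$-slate, with regret $r$, and put $t=2/C$.

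Consider a nonempty cell $H$, of dimension $m\le d-1$. A single point is its own $t$-cover, so suppose $m\ge1$ and work in the affine hull of $H$. Since $tH+(1-t)H=H$, (F2) covers $tH$ by $O(m\log2m)(1-t)^{-m}$ sets of the form $s-(1-t)H$. Such a set contains $tw$ exactly when $s\in tw+(1-t)H$. The points $s$ whose sets meet $tH$ therefore form a $t$-cover of $H$.

Let $S$ consist of $S_0$ and these covers, for the at most $K$ cells. It has the stated size. Every $k$-slate satisfies $r\le SMMR_k(S_0)\le SMR(\mathbf Z,S)$. Lemma 2 now gives $SMR(\mathbf Z,W)\le(2/t)\,SMR(\mathbf Z,S)$. ∎

This yields an approximate Helly theorem for recommendation sets.

**Corollary 1** *Let $C>2$, and let $p$ be the size bound of Theorem 1. If every group of at most $p$ users in $W$ can be served with regret at most $r$ by some $k$-slate, then a single $k$-slate serves all of $W$ with regret at most $Cr$.*

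The exponential dependence on $d/C$ is necessary, even for certificates.

**Theorem 2** *If $C>1$ and $Ck\le d$, there is a catalogue with $W=\Delta$ for which every $C$-certificate has at least $(d/(Ck))^k$ members.*

**Proof** Take $d$ products, the $i$th having utility $1-w_i$. The slate indexed by $J$ has regret $\min_{i\in J}w_i-\min_iw_i$. Weights uniform on $J$ show that $SMMR_k(\Delta)\ge1/k$.

For every $J$ of size $k$, a $C$-certificate must thus contain some $s$ with $s_i\ge1/(Ck)$ for all $i\in J$. Each $s$ has at most $\lfloor Ck\rfloor$ such coordinates. The certificate therefore has at least $\binom dk/\binom{\lfloor Ck\rfloor}k\ge(d/(Ck))^k$ members. ∎

For $3\le C\le d/e$, the choice $k=\lfloor d/(eC)\rfloor$ gives a lower bound of $e^{\lfloor d/(eC)\rfloor}$. Theorem 1 gives an upper bound of $\mathrm{poly}(k,d)\,e^{6d/C}$. So the best factor that panels of size polynomial in $d$ can guarantee for all $k\le d$ has order $d/\log d$.

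### 3.3 Factors below Two

To go below 2 we must also track $\varphi$, and we must distinguish weights at many scales near the boundary of a cell. We limit the number of scales that matter by replacing linear functions with monomials, a device from geometric programming [8].

**Theorem 3** *Fix $k,d\ge2$, $C>1$ and an integer $F$. If $W$ is a polytope cut out of $\Delta$ by at most $F$ inequalities, and $SMMR_k(W)\ge\varepsilon>0$, there is a $C$-panel of size*

$$O\big(\log^{\min(k,d)-2}(2/\varepsilon)\big).$$

*The implied constant depends only on $k,d,C,F$.*

**Proof** We may assume $\varepsilon=SMMR_k(W)$. Apply Observation 2 to an optimal $k$-slate, so that $r=\varepsilon$. Triangulate its cells into $O(1)$ simplices. We treat each separately and take the union of the selected points.

Write one simplex as the convex hull of $v_1,\dots,v_d$, allowing repetitions. For each of its points fix a convex combination $w=\sum_i\lambda_i(w)v_i$. Then $\ell_{\mathbf z}=\sum_ia_{\mathbf z i}\lambda_i$, with $a_{\mathbf z i}=\ell_{\mathbf z}(v_i)\in[0,2]$. Put

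$$\theta=\frac{1-1/C}{7},\qquad j=\min(k,d)-1,\qquad \mu_i=\lambda_i+\frac{\theta\varepsilon}{d},\qquad \tilde\ell_{\mathbf z}=\sum_ia_{\mathbf z i}\mu_i.$$

Thus $\ell_{\mathbf z}\le\tilde\ell_{\mathbf z}\le\ell_{\mathbf z}+2\theta\varepsilon$.

Let $\Lambda$ be the set of probability vectors in $\mathbb R^d$ whose entries are multiples of $1/M$, where $M=\lceil d/\theta\rceil$. For each probability vector $\beta$, some $\alpha\in\Lambda$ satisfies $(1-\theta)\alpha\le\beta$, because $\sum_i\lfloor M\beta_i/(1-\theta)\rfloor\ge M$. For $\alpha\in\Lambda$, define $\Phi_\alpha=\sum_i\alpha_i\ln\mu_i$. Its values lie in an interval of length $O(\log(2/\varepsilon))$.

*Selection.* For each tuple $(\alpha^1,\dots,\alpha^j)\in\Lambda^j$, classify the points of the simplex by the integer parts of

$$d\lambda_1/\theta,\ \dots,\ d\lambda_d/\theta,\qquad \varphi/(\theta\varepsilon),\qquad \Phi_{\alpha^1}/\theta,\ \dots,\ \Phi_{\alpha^{j-1}}/\theta.$$

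From each nonempty class, select a point at which $\Phi_{\alpha^j}$ is within $\theta$ of its supremum on the class. This selects $O(\log^{j-1}(2/\varepsilon))$ points in all. For every $w$ and every tuple, some selected $s$ satisfies, for all $i\le d$ and $h\le j$,

$$|\lambda_i(s)-\lambda_i(w)|\le\theta/d,\qquad \varphi(s)\ge\varphi(w)-\theta\varepsilon,\qquad \Phi_{\alpha^h}(s)\ge\Phi_{\alpha^h}(w)-\theta.\tag{3}$$

*Verification.* Let a $k$-slate $\mathbf Z$ attain its max regret $\rho\ge\varepsilon$ at a point $w$ of this simplex. By (2), $g_{\mathbf Z}\le2\rho$ on the simplex. We will choose a tuple for which the point $s$ in (3) satisfies

$$\ell_{\mathbf z}(s)\ge g_{\mathbf Z}(w)-6\theta\rho\quad\text{for all }\mathbf z\in\mathbf Z.\tag{4}$$

Inequality (4) holds for $\mathbf z$ whenever $\tilde\ell_{\mathbf z}(s)\ge(1-2\theta)\tilde\ell_{\mathbf z}(w)$, since then $\ell_{\mathbf z}(s)\ge(1-2\theta)g_{\mathbf Z}(w)-2\theta\varepsilon$.

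If $k>d$, choose a coordinate with $\lambda_i(w)\ge1/d$. Let the tuple consist of the unit vectors of the other $d-1$ coordinates. Then (3) gives $\mu_i(s)\ge(1-\theta)\mu_i(w)$ for every $i$, and (4) follows.

If $k\le d$, evaluate $g_{\mathbf Z}$ at $\frac1d\sum_iv_i$. This shows that some $\mathbf z_0\in\mathbf Z$ has $\sum_ia_{\mathbf z_0i}\le2d\rho$. The first inequality of (3) then gives (4) for $\mathbf z_0$, whatever the tuple.

At most $j$ products remain, and those with $\tilde\ell_{\mathbf z}(w)=0$ need no attention. For each of the others, set $\beta_i=a_{\mathbf z i}\mu_i(w)/\tilde\ell_{\mathbf z}(w)$. Place in the tuple some $\alpha\in\Lambda$ with $(1-\theta)\alpha\le\beta$, and fill unused positions arbitrarily. By the inequality of arithmetic and geometric means,

$$\frac{\tilde\ell_{\mathbf z}(s)}{\tilde\ell_{\mathbf z}(w)}=\sum_i\beta_i\frac{\mu_i(s)}{\mu_i(w)}\ge(1-\theta)\,e^{\Phi_\alpha(s)-\Phi_\alpha(w)}\ge1-2\theta.$$

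This proves (4). Finally, Observation 2, (3) and (4) give $R(\mathbf Z,s)\ge\rho-6\theta\rho-\theta\varepsilon\ge\rho/C$. ∎

## 4. LOWER BOUNDS BELOW FACTOR TWO

We now encode covering problems as catalogues in which an uncovered point nearly doubles the regret. As in [10], the construction relies on exponentially spaced scales.

### 4.1 From Box Covers to Catalogues

Let $m=d-1$, and index the weights as $w_0,\dots,w_m$. Take nonempty sets $P,A\subseteq\{1,\dots,L\}^m$, whose members we call *points* and *boxes*. Box $a$ *covers* point $p$ if $p\le a$ coordinatewise. Assume that every point is covered by some box.

Given $1\le C<2$, fix a rational $\eta\in(0,1/3]$ with $C(1+\eta)<2-\eta$. Put

$$B=m/\eta^2,\qquad \psi_a(w)=\sum_{i=1}^mB^{L+1-a_i}w_i.$$

The catalogue contains a default product $\mathbf o$, a product $\mathbf b_p$ for each point, and a product $\mathbf c_a$ for each box. Their utilities are

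$$u(\mathbf o;w)=-1,\qquad u(\mathbf b_p;w)=1-\psi_p(w),\qquad u(\mathbf c_a;w)=-\eta\,\psi_a(w).$$

On $\Delta$ these are linear functions with coefficients in $[1-B^L,1]$. Rescaling them into $[0,1]$ divides all regrets by $B^L$. We state the next lemma before rescaling. For $A'\subseteq A$, write $\mathbf Z(A')=\{\mathbf o\}\cup\{\mathbf c_a:a\in A'\}$.

**Lemma 3** *For this catalogue and $W=\Delta$:*

*(a) There is a map $\pi:\Delta\to P$ such that $R(\mathbf Z(A'),w)\le1+\eta$ whenever $A'$ covers $\pi(w)$.*

*(b) If $A'$ does not cover $P$, then $SMR(\mathbf Z(A'),\Delta)\ge2-\eta$.*

*(c) If no $k-1$ boxes cover $P$, then $SMMR_k(\Delta)\ge2-\eta$.*

*(d) If $P$ is an antichain with at least $k$ points, then $SMMR_k(\Delta)\ge1-\eta$.*

**Proof** Let $\pi(w)$ be a point $p$ minimizing $\psi_p(w)$. If this minimum is at least 1, then $u^*(w)\le0$, and $\mathbf o$ has regret at most 1. Otherwise, a box $a\ge p$ has $\psi_a(w)<1$. Then $u(\mathbf c_a;w)\ge-\eta$, while $u^*(w)\le1$. This proves (a).

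For each point $p$, define $w^p\in\Delta$ by $w^p_i=(\eta/m)B^{p_i-L-1}$ for $i\ge1$, with the remaining weight on $w_0$. Since $\psi_p(w^p)=\eta$, we have $u^*(w^p)\ge1-\eta$. If $p\not\le a$, one term of $\psi_a(w^p)$ is at least $\eta B/m=1/\eta$. So a product indexed by such an $a$, of either kind, has utility at most $-1$ at $w^p$. This proves (b).

At the vertex $w_1=1$, every product other than $\mathbf o$ has utility at most $-3$. A slate omitting $\mathbf o$ therefore has max regret at least 2. It remains to consider $k$-slates containing $\mathbf o$.

For (c), associate with each $\mathbf c_a$ in the slate its box $a$, and with each $\mathbf b_{p'}$ a box covering $p'$. These at most $k-1$ boxes miss some point $p$. Every product in the slate then has utility at most $-1$ at $w^p$.

For (d), the slate omits some $\mathbf b_p$. As $P$ is an antichain, every product in the slate has utility at most 0 at $w^p$. ∎

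### 4.2 Large Panels and Certificates

**Theorem 4** *Fix $k,d$ and $1\le C<2$, and let $W=\Delta$. For every sufficiently small $\varepsilon>0$:*

*(a) If $k,d\ge3$, there is a catalogue with $SMMR_k(\Delta)\ge\varepsilon$ for which every $C$-panel has $\Omega(\log^{\min(k,d)-2}(1/\varepsilon))$ members.*

*(b) If $k\ge3$ and $d\ge5$, there is a catalogue with $SMMR_k(\Delta)\ge\varepsilon$ for which every $C$-certificate has $\Omega(\log^{h-1}(1/\varepsilon))$ members, where $h=\min(k-1,\lfloor(d-1)/2\rfloor)$.*

**Proof** For $h\ge2$ and a large integer $N$, let $Q=\{q\in\mathbb Z_{\ge0}^h:\sum_iq_i=N\}$. Then $|Q|=\Theta(N^{h-1})$. Each $q\in Q$ gives two points with $2h$ coordinates:

$$q^+=(N+2-q_1,\dots,N+2-q_h,\,1,\dots,1),$$
$$q^-=(1,\dots,1,\,q_1+2,\dots,q_h+2).$$

For $1\le i\le h$ and $0\le j\le N$, the box $[i,j]$ has entry $N+1-j$ in position $i$, entry $j+1$ in position $h+i$, and entry $N+2$ elsewhere. It covers $q^+$ exactly when $q_i>j$, and covers $q^-$ exactly when $q_i<j$. Every point is covered by some box.

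Two distinct members of $Q$ each exceed the other in some coordinate. Hence the $h$ boxes $A_q=\{[i,q_i]:1\le i\le h\}$ cover every point except $q^+$ and $q^-$. In both parts below, we pad points and boxes with entries 1 to reach $d-1$ coordinates.

(a) Take $h=\min(k,d)-1$. Keep only the points $q^+$ and only the first $h$ coordinates. The points form an antichain, so Lemma 3(d) gives $SMMR_k(\Delta)\ge1-\eta$.

If $|S|<|Q|$, some $q^+$ lies outside $\pi(S)$. By Lemma 3(a,b), the $k$-slate $\mathbf Z(A_q)$ has max regret at most $1+\eta$ on $S$ and at least $2-\eta$ on $\Delta$. So $S$ is not a $C$-panel.

(b) Keep all the points, and suppose first that $k=h+1$. We claim that no $h$ boxes cover them. If no chosen box has first index $i$, then $q^+$ is uncovered for the $q$ with $q_i=N$. Otherwise the boxes are $[1,j_1],\dots,[h,j_h]$, and there are two cases.

- If $\sum_ij_i\ge N$, some $q\in Q$ has $q_i\le j_i$ for all $i$, and $q^+$ is uncovered.
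- If $\sum_ij_i\le N$, some $q\in Q$ has $q_i\ge j_i$ for all $i$, and $q^-$ is uncovered.

Lemma 3(c) therefore gives $SMMR_k(\Delta)\ge2-\eta$. If $|S|<|Q|$, there is a $q$ with neither $q^+$ nor $q^-$ in $\pi(S)$. The slate $\mathbf Z(A_q)$ shows that $SMMR_k(S)\le1+\eta$. So $S$ is not a $C$-certificate.

If $k>h+1$, add the vectors $(N+2+t,\,1-t,\,1,\dots,1)$, for $1\le t\le k-h-1$, as both points and boxes. Shift all coordinates by a constant to make them positive. Each new point is covered only by its own box, and that box covers nothing else. The same argument applies with the new boxes added to $A_q$.

In both parts $L=N+O(1)$, and the rescaled optimal regret is at least $(1-\eta)B^{-L}$. Taking the largest $N$ for which this is at least $\varepsilon$ gives $N=\Theta(\log(1/\varepsilon))$. ∎

Part (a) matches Theorem 3 for all $k,d\ge3$. Part (b) matches it when $d\ge2k-1$.

## 5. COMPUTING NEAR-OPTIMAL SLATES

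As in [18], we separate configuration problems from database problems.

**Configuration problems** Theorem 1 does not depend on how the catalogue is represented. For each $C>2$, the master problem has a relaxation with $O_{d,C}(k\log2k)$ utility functions whose optimal solutions are all within a factor $C$ of optimal. This is an existence statement: we do not claim that adding the most violated constraint finds this relaxation.

Theorem 4(b), in contrast, applies to every rule for adding constraints. On its instances, the master value cannot come within the factor $C<2$ of the optimum until $\Omega(\log^{h-1}(1/\varepsilon))$ utility functions have been posted.

**Database problems** Here the input lists the products and the inequalities defining $W$, all rational. Let $I$ be its length in bits.

**Theorem 5** *Fix $d$ and $C>2$. A $k$-slate $\mathbf Z$ with $SMR(\mathbf Z,W)\le C\cdot SMMR_k(W)$ can be found deterministically in time $2^{O(k\log2k)}I^{O(1)}$. It is also within a factor $C$ of the myopically optimal query.*

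**Proof** We may assume that $C$ is rational. Put $t=2/C$.

*Step 1: an oversized slate.* For some product $\mathbf x$ and slate $\mathbf Z^*$, the value $SMMR_k(W)$ is the optimum of the linear program

$$\max\{\rho:\ w\in W,\ \ \rho\le w\cdot(\mathbf x-\mathbf z)\text{ for all }\mathbf z\in\mathbf Z^*\}.$$

An optimal vertex is determined by $d+1$ constraints drawn from a list of polynomial length. We can thus enumerate polynomially many candidates for $SMMR_k(W)$.

For a candidate $r\ge0$, consider the sets $\{\mathbf x:u(\mathbf x;w)\ge u^*(w)-r\}$ for $w\in W$. They are constant on the faces of the arrangement of the hyperplanes $w\cdot(\mathbf x'-\mathbf x)=r$, so they can be listed in polynomial time. They have VC dimension at most $d+1$. At $r=SMMR_k(W)$ they have a hitting set of size at most $k$.

Take the least candidate for which (F3) returns a hitting set within its size bound. This gives a slate $\mathbf Y$ with $|\mathbf Y|=O(k\log2k)$ and $SMR(\mathbf Y,W)\le SMMR_k(W)$.

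*Step 2: covers.* For each nonempty cell $H$ of $\mathbf Y$, find a simplex $\sigma$ of maximum volume, within the affine hull of $H$, spanned by vertices of $H$. By Cramer's rule, all points of $H$ have barycentric coordinates in $[-1,1]$ with respect to $\sigma$. Let $M=\lceil d/(1-t)\rceil$. Select the at most $(2M+1)^d$ points of $H$ whose barycentric coordinates are multiples of $1/M$.

These points form a $t$-cover. Indeed, given $w\in H$ with coordinates $\lambda_i$, round each $t\lambda_i$ up to a multiple of $1/M$. The results sum to at most $t+d/M\le1$. Increase one of them to make the sum 1. The resulting point lies in $tw+(1-t)\sigma\subseteq H$. Let $S_1$ be the union of the covers, so that $|S_1|=O(k\log2k)$.

*Step 3: exact optimization on $S_1$.* The value $SMMR_k(S_1)$ is one of the numbers $R(\{\mathbf x\},s)$ with $\mathbf x\in\mathbf X$ and $s\in S_1$. For each such threshold, group the products by the set of users in $S_1$ whom they serve within that threshold. The groups are determined by $|S_1|$ halfspaces in $\mathbb R^d$, so there are $O(|S_1|^d)$ of them. Trying all $k$-tuples of groups finds a slate $\mathbf Z$ that is optimal on $S_1$, within the stated time.

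By Lemma 2, $SMR(\mathbf Z,W)\le(SMMR_k(S_1)+SMMR_k(W))/t\le C\cdot SMMR_k(W)$. The claim about queries follows from (1). ∎

**Theorem 6** *Assume ETH, and fix $1\le C<2$. No algorithm finds a $k$-slate within a factor $C$ of optimal in time $f(k)I^{o(k)}$, for any computable $f$, even when $d=5$ and $W=\Delta$. The same holds for myopically optimal queries.*

**Proof** Take an instance of the problem in (F4), asking for $k-1$ rectangles. Reject it if some point lies in no rectangle. Replace the coordinates by their ranks in $\{1,\dots,L\}$, and map points and rectangles by

$$(\alpha,\beta)\mapsto(\alpha,\ L+1-\alpha,\ \beta,\ L+1-\beta),$$
$$[\alpha_1,\alpha_2]\times[\beta_1,\beta_2]\mapsto(\alpha_2,\ L+1-\alpha_1,\ \beta_2,\ L+1-\beta_1).$$

Containment becomes covering in the sense of Section 4.1. The resulting catalogue has $d=5$, and its entries have $O(L)$ bits.

If a cover exists, Lemma 3(a) shows that any $C$-approximate slate has max regret at most $C(1+\eta)<2-\eta$, before rescaling. Otherwise, Lemma 3(c) shows that every $k$-slate has max regret at least $2-\eta$. The max regret of a given slate can be computed by linear programming, so we can distinguish the two cases, contradicting (F4).

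For queries, apply $T$. This takes polynomially many linear programs and, by (1), turns a $C$-approximate query into a $C$-approximate slate. ∎

The positive results above factor 2 also apply to the regret minimizing sets of [13, 1].

**Observation 3** *If $u^*>0$ on $W$, Theorem 1 and the slate guarantee of Theorem 5 hold with the regret ratio $\bar R=R/u^*$ in place of $R$.*

**Proof** In Lemma 1 and in Steps 1 and 3, the condition $u\ge u^*-r$ becomes $u\ge(1-r)u^*$, and likewise for strict inequalities. These are still halfspace conditions. The linear programs of Step 1 now range over the cone generated by $W$, with constraints $w\cdot\mathbf x=1$ and $\rho\le1-w\cdot\mathbf z$.

Let $r$ be the maximum ratio of $\mathbf Y$. If $r=1$, every $k$-slate has ratio 1 on $W$, and also on $S_0$, so there is nothing to prove. Otherwise, rescale the weights in each cell so that $u(\mathbf y;w)=1$. This preserves ratios and gives a compact convex set of the same dimension, on which $1\le u^*\le1/(1-r)$. There the function $g_{\mathbf Z}=1-(1-r)\max_{\mathbf z\in\mathbf Z}u(\mathbf z;\cdot)$ is concave and satisfies $0\le\bar R\le g_{\mathbf Z}\le\bar R+r$. Lemma 2 therefore holds with covers taken in the rescaled cells, and the rest of both proofs is unchanged. ∎

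## 6. CONCLUSIONS

We have asked how many utility functions are needed to assess a recommendation set, and found a threshold at factor 2 for linear utilities. Above it, a panel whose size is independent of the catalogue and of the regret scale represents all feasible users. In fixed dimension, near-optimal slates and queries can then be found in a database by a fixed-parameter algorithm. Below it, bounded panels fail once $k,d\ge3$, and with five attributes such an algorithm would contradict ETH.

The instances of Section 4 have regret that is exponentially small relative to the range of utilities. Theorem 3 shows that, for fixed $k$, $d$ and $W=\Delta$, large panels require very small regret. Our results are worst-case statements, and we have not evaluated the algorithm experimentally. We leave open the factor exactly 2, the threshold for certificates when $d\in\{3,4\}$, and whether constraint generation can be guided to a bounded panel without enumerating the catalogue.
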